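# Minimax Optimality of the Score-based CUSUM and the Price of Not Normalizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-based CUSUM (SCUSUM) algorithm of Wu, Diao, Banerjee, Ding, and Tarokh detects a change between two unnormalized densities. It can be slower than the likelihood ratio CUSUM even for a shift of a Gaussian mean. We show that, under Lorden's criterion, this loss can be forced by the way the model is accessed. For Gaussian mean shifts in dimension $d$, we find the first-order minimax delay at average run length $\gamma$ among all detectors that evaluate the unnormalized model at the observations and at $k$ further points of their choice. When $k=0$ and $d$ exceeds $\gamma$ by a logarithmic power, SCUSUM is optimal up to a vanishing additive term. For a sufficiently rich spectrum, each further evaluation is worth exactly one conjugate gradient step. We also construct non-Gaussian models on which CUSUM is faster than SCUSUM by an arbitrary factor, yet exponentially many evaluations per observation improve on SCUSUM by at most an exponentially small amount.

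**Index Terms.** Quickest change detection, Hyvärinen score, unnormalized models, minimax lower bounds, Krylov subspaces.

## I. Introduction

A monitoring system should react soon after the law of its data changes, and should seldom react otherwise. Lorden [1] formalized this goal as minimizing the worst-case detection delay subject to an average run length (ARL) of at least $\gamma$ in the absence of a change. For known densities, it is shown in [1] that the least delay is asymptotic to $\log\gamma/I_{\rm KL}$, where $I_{\rm KL}$ is the Kullback–Leibler divergence of the post-change law from the pre-change law. In [2], it is shown that the CUSUM algorithm is exactly optimal.

CUSUM needs the ratio of the two normalizing constants. In [3], Wu et al. avoid this ratio by using the Hyvärinen score [4], which requires only derivatives of the log-densities at the observations. Their SCUSUM algorithm has delay asymptotic to $\log\gamma/I_0$, where $I_0$ is a multiple of the Fisher divergence. For a Gaussian mean shift $\delta$ with covariance $\Sigma$, they obtain

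$$\frac{I_0}{I_{\rm KL}}=\frac{(\delta^\top\Sigma^{-2}\delta)^2}{(\delta^\top\Sigma^{-3}\delta)(\delta^\top\Sigma^{-1}\delta)}\le 1, \tag{1}$$

and deduce asymptotic optimality when $\Sigma$ is a multiple of the identity [3, Proposition 5].

Later work has tried to remove this loss. In [5], the CUSUM delay is approached with an oracle for unbiased estimates of the log-ratio of the normalizing constants. In [6], the scores are multiplied by a matrix function, and it is shown that this can reproduce the likelihood ratio for some pairs but not for others. In [7], explicit inefficiency factors are derived for a family of rules that contains SCUSUM. These results concern particular statistics. To our knowledge, the only lower bound that applies to all detectors in this setting is the classical one, which ignores how the model is accessed.

We prove lower bounds that account for this access. A detector may evaluate the log-densities, their gradients, and their Laplacians at every observation. An evaluation at any other point is called a *probe*. Our contributions are as follows.

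1. We determine the minimax delay for Gaussian mean shifts with $k$ adaptive probes (Theorem 7). If the covariance has a fixed set of at least $2k+2$ distinct eigenvalues, of equal multiplicity and all involved in the shift, the delay is
$$\max\left\{\frac{\log\gamma}{I_{\rm KL}},\ \frac{\log\min(\gamma,d)}{I_k}\right\}+O(\log\log\gamma), \tag{2}$$
uniformly in $d$. Here $I_k$ is the rate obtained from $k+1$ conjugate gradient steps, and $I_0$ is the rate of SCUSUM.

2. When $\gamma\le d/\log^8d$, no detector without probes beats SCUSUM by more than $O(\sqrt{\gamma/d}\,\log^4d)$ observations (Theorem 8). The ratio (1) is therefore an information limit. For condition number $\kappa$, the unavoidable factor in the delay can be as large as $(\kappa+1)^2/(4\kappa)$ (Proposition 9).

3. We construct smooth models on $\mathbb R^{d+1}$, with arbitrarily large $I_{\rm KL}/I_0$, on which SCUSUM remains optimal up to $e^{-cd}$ against detectors that make $e^{cd}$ probes per observation, for ARLs up to $e^{cd}$ (Theorem 10).

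The proofs rest on one observation. SCUSUM is the exact CUSUM for a *decoy* alternative, an exponential tilt of the pre-change law. We show that a detector that is always quick for the true alternative must also be quick for the decoy.

Several ingredients have precedents. Reduction to the theorem of [2] through a least favorable law is used in [8], although our decoy is not one of the admissible alternatives. A finite-horizon total variation comparison is combined with a run-length tail bound in [9]. Random rotations reduce adaptive matrix–vector queries to Krylov methods in [10]–[12]. Those reductions count every query, whereas our detectors receive an unlimited number of free evaluations at informative data points. Conjugate gradient matched filters are studied in [13]. The insensitivity of scores to the weights of separated modes, which underlies Theorem 10, is known from [14], [15].

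Section II formulates the problem. Section III gives the Gaussian algorithms, and Section IV proves the matching lower bounds. Section V presents the non-Gaussian construction, and Section VI concludes.

## II. Change Detection with Limited Access to the Model

### A. Problem Formulation

A *model* is a pair $(\tilde p_\infty,\tilde p_1)$ of smooth, positive, integrable functions. Let $P_\infty$ and $P_1$ be the corresponding probability laws. Under $\mathbb P_\nu$, the observations $X_1,X_2,\dots$ are independent, with law $P_\infty$ before time $\nu$ and law $P_1$ from time $\nu$ on. Under $\mathbb P_\infty$ there is no change.

The *record* of a point $x$ consists of $x$ and the values, gradients, and Laplacians of $\log\tilde p_\infty$ and $\log\tilde p_1$ at $x$. A *detector* knows a class of models but not which member is in force. At each time $n\ge1$ it receives the record of $X_n$, may adaptively request records of other points (probes), and then decides whether to stop. It may also probe at time $0$. It has unlimited memory and computing power and may use independent random seeds.

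Let $T\ge1$ be its stopping time, and let $\mathcal F_n$ be generated by the observations and seeds up to time $n$. Lorden's delay is

$$\mathcal L_{\rm WADD}(T)=\sup_{n\ge0}\ \operatorname{ess\,sup}\ \mathbb E_{n+1}[(T-n)^+\mid\mathcal F_n]. \tag{3}$$

**Definition 1.** A detector is *$(D,\gamma)$-valid* for a class if $\mathcal L_{\rm WADD}(T)\le D$ and $\mathbb E_\infty[T]\ge\gamma$ for every model in the class.

### B. The CUSUM Benchmark

The CUSUM rule with increment $z$ and threshold $\tau>0$ stops at the first $n$ with $\max_{s\le n}\sum_{i=s}^nz(X_i)\ge\tau$.

Call an i.i.d. change problem *Gaussian of rate $I$* if its log-likelihood ratio is $N(-I,2I)$ before the change, and hence $N(I,2I)$ after it. For all $\gamma$ at least a constant $\gamma_0(I)$, some threshold gives the likelihood ratio CUSUM an ARL of exactly $\gamma$. Let $w(I,\gamma)$ be the delay (3) of that rule. We use two classical facts.

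**Fact 1** ([2]). In a Gaussian problem of rate $I$, every stopping rule with ARL at least $\gamma\ge\gamma_0(I)$ has delay at least $w(I,\gamma)$. This covers randomized rules, since seeds can be appended to the observations.

**Fact 2** ([16, Ch. 8]). For fixed $I$, $w(I,\gamma)=\log\gamma/I+O(1)$.

In a Gaussian problem of rate $I$, these facts give

$$\mathcal L_{\rm WADD}(T)\le D\quad\Longrightarrow\quad\mathbb E_\infty[T]\le C(I)\,e^{ID}. \tag{4}$$

### C. The SCUSUM Algorithm

The Hyvärinen score is $\mathcal S_{\rm H}(x,P)=\frac12\|\nabla\log p(x)\|^2+\Delta\log p(x)$. SCUSUM is the CUSUM rule with increment

$$z_\lambda(x)=\lambda\big(\mathcal S_{\rm H}(x,P_\infty)-\mathcal S_{\rm H}(x,P_1)\big).$$

We take the multiplier $\lambda^\star>0$ for which $\mathbb E_\infty e^{z_{\lambda^\star}(X)}=1$. In each class below, $\lambda^\star$ and the laws of the increment are the same for all members. SCUSUM is then a detector that makes no probes.

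## III. Gaussian Models and Krylov Increments

### A. The Class of Models

Fix distinct $\alpha_1,\dots,\alpha_m>0$ and fix $\beta_1,\dots,\beta_m>0$. For $d=mr$, let $\mathcal G_d$ consist of the models

$$\log\tilde p_\infty(x)=-\tfrac12x^\top Ax+a^\top x,\qquad\log\tilde p_1(x)=\log\tilde p_\infty(x)+b^\top x \tag{5}$$

on $\mathbb R^d$ with the following properties. The symmetric matrix $A$ has each $\alpha_j$ as an eigenvalue of multiplicity $r$. The projection of $b$ on the $j$th eigenspace has norm $\beta_j$. The vector $a$ is arbitrary.

Thus $\mathcal G_d$ consists of all rigid motions of one Gaussian pair, with $\Sigma=A^{-1}$ and $\delta=A^{-1}b$. We also give the detector $a$ and $b$, so the record of $x$ is equivalent to the pair $(x,Ax)$. The log-likelihood ratio is

$$z^{\rm KL}(x)=b^\top x-b^\top A^{-1}a-I_{\rm KL},\qquad I_{\rm KL}=\tfrac12\sum_j\beta_j^2/\alpha_j .$$

Only the number $b^\top A^{-1}a$ is missing.

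Let $W_k(d,\gamma)$ be the infimum of those $D$ for which some detector with at most $k$ probes in total is $(D,\gamma)$-valid for $\mathcal G_d$. In statements about $\mathcal G_d$, the positive constants $c$ and $C$ depend only on $(\alpha,\beta,k)$ and may change from line to line.

### B. Achievable Delays

Let $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^kb\}$. Let $v_k$ be the unique vector in $\mathcal K_k$ with $b-Av_k\perp\mathcal K_k$. It is the $(k+1)$st conjugate gradient iterate for $Av=b$. Define

$$I_k=\tfrac12b^\top v_k=\tfrac12v_k^\top Av_k,\qquad z^{(k)}(x)=v_k^\top(Ax-a)-I_k. \tag{6}$$

**Lemma 1** (Krylov Increments). *We have $v_k=\pi(A)b$ for a polynomial $\pi$ of degree at most $k$ that is common to all of $\mathcal G_d$. The variable $z^{(k)}(X)$ is $N(-I_k,2I_k)$ under $P_\infty$ and $N(I_k,2I_k)$ under $P_1$. It is the log-likelihood ratio of $Q=N(A^{-1}a+v_k,A^{-1})$ to $P_\infty$. Moreover, $z^{(0)}=z_{\lambda^\star}$.*

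*Proof.* The equations for the coefficients of $\pi$ involve only the numbers $b^\top A^sb=\sum_j\alpha_j^s\beta_j^2$. The vector $AX-a$ is $N(0,A)$ under $P_\infty$ and $N(b,A)$ under $P_1$, which gives the two laws. The formula for $dQ/dP_\infty$ follows from (6). Finally, the difference of the Hyvärinen scores is $b^\top(Ax-a)-\|b\|^2/2$. Hence $\lambda^\star=\|b\|^2/(b^\top Ab)$ and $v_0=\lambda^\star b$. ∎

Probes at $b,Ab,\dots,A^{k-1}b$ determine $v_k$. The CUSUM rule with increment $z^{(k)}$ is therefore $(w(I_k,\gamma),\gamma)$-valid with $k$ probes, all at time $0$. In low dimension it can be improved.

**Proposition 2** (Upper Bounds). *For all $\gamma\ge2$,*
$$W_k(d,\gamma)\le\max\left\{\frac{\log\gamma}{I_{\rm KL}},\frac{\log\min(\gamma,d)}{I_k}\right\}+C.$$
*If $m\le2k+1$, then $W_k(d,\gamma)\le\log\gamma/I_{\rm KL}+C$.*

*Proof.* By Wald's identity and the overshoot bound of [17], a Gaussian random walk with drift $I$ reaches $\tau$ in mean time at most $\tau/I+C$. A likelihood ratio CUSUM with threshold $\log\gamma$ has ARL at least $\gamma$ [1]. Using the increment $z^{(k)}$ settles the case $\gamma\le d$.

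Suppose $d<\gamma$. The pairs $(X_i,AX_i)$, $i\le d$, determine $A$ almost surely, and hence determine $z^{\rm KL}$. Stop at the first $n$ at which either of the following holds:

- $\sum_{i=s}^nz^{(k)}(X_i)\ge\log(4d)$ for some $s\le\min(n,d)$;
- $\sum_{i=s}^nz^{\rm KL}(X_i)\ge\log(8\gamma)$ for some $d<s\le n$.

Ville's inequality and a union bound over $s$ give $\mathbb P_\infty(T\le2\gamma)\le\frac14+\frac14$, so $\mathbb E_\infty T\ge\gamma$. The sum that starts at $s=\nu$ gives the delay bound.

Now let $m\le2k+1$. Then $A^{-1}$ is a known polynomial in $A$ of degree at most $2k$. For $y=b+\epsilon a$, the $k$ probes reveal $Ay,\dots,A^ky$. These determine $y^\top A^sy$ for $s\le2k$, and hence

$$\frac{y^\top A^{-1}y-2I_{\rm KL}}{2\epsilon}=b^\top A^{-1}a+\frac\epsilon2\,a^\top A^{-1}a.$$

Since $\|a\|$ is known, $\epsilon>0$ can be chosen so that the last term is at most $I_{\rm KL}/(2+\log\gamma)$. We obtain an increment that lies below $z^{\rm KL}$ by at most this amount. Its CUSUM rule with threshold $\log\gamma$ has the required ARL and delay. ∎

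## IV. Lower Bounds on the Detection Delay

We begin with an overview. Lemma 3 records two consequences of Lorden's criterion. Lemma 4 shows that a detector which reacts quickly to a decoy over a long enough horizon cannot beat the CUSUM rule for that decoy. Lemmas 5 and 6 verify this hypothesis for $\mathcal G_d$ and the decoy $Q$ of Lemma 1. Theorems 7 and 8 are the resulting bounds, and Proposition 9 evaluates them for the worst spectrum.

**Lemma 3** (Conditional Tails). *Fix a model with $\mathbb D_{\rm KL}(P_1\|P_\infty)\le\bar I$. Suppose $\mathcal L_{\rm WADD}(T)\le D$, and put $\ell=\lceil2D\rceil$. For all integers $n,s\ge0$, almost surely,*
$$\mathbb P_{n+1}(T>n+s\ell\mid\mathcal F_n)\le2^{-s},\qquad\mathbb E_\infty[(T-n)^+\mid\mathcal F_n]\le B_1:=4\ell e^{2\ell\bar I}.$$

*Proof.* Markov's inequality gives the first bound for $s=1$. It can be iterated because all the measures $\mathbb P_\nu$ have the same null sets in each $\mathcal F_n$.

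Let $p\ge1/2$ and $p_0$ be the conditional probabilities of $\{T\le n+\ell\}$ under $\mathbb P_{n+1}$ and $\mathbb P_\infty$. Data processing gives $\ell\bar I\ge p\log(1/p_0)-\log2$, so $p_0\ge e^{-2\ell\bar I}/4$. Applying this to successive blocks of length $\ell$ gives the second bound. ∎

We next run a detector on a random member of a class, with no change. Its *transcript* is everything it has seen and done. A *realization* generates a transcript with the correct law from independent inputs $Z_0,Z_1,\dots$, identically distributed from $Z_1$ on. The transcript up to time $n$ must be measurable with respect to $\mathcal H_n=\sigma(Z_0,\dots,Z_n)$. We write $\mathbb P$ and $\mathbb E$ for the law of the inputs and its expectation.

A *decoy of rate $I$* is a second law for $Z_1$ that, together with the first, forms a Gaussian problem of rate $I$. Under $\mathbb Q_n$, the inputs after time $n$ follow the decoy. We allow up to $k$ times $n\ge1$ to be *marked* in an adapted manner. On $\{T>n\}$, let $\sigma_n$ be the first time after $n$ that is marked or equals $T$.

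**Lemma 4** (Transfer to a Decoy). *Let $T$ be $(D,\gamma)$-valid for a class on which $\mathbb D_{\rm KL}(P_1\|P_\infty)\le\bar I$, and take a realization with a decoy of rate $I$. Let $L\ge D$ and $N$ be positive integers, and let $0<\varepsilon\le1/4$. Let $\mathcal E_n\in\mathcal H_n$ be decreasing events with $\mathbb P(\mathcal E_N^c)\le\varepsilon_1$. Suppose that for each $n<N$, almost surely on $\mathcal E_n\cap\{T>n\}$,*

$$\mathbb E^{\mathbb Q_n}[\min(\sigma_n-n,L)\mid\mathcal H_n]\le D+\varepsilon L,\qquad\mathbb Q_n(\sigma_n-n>L\mid\mathcal H_n)\le2\varepsilon. \tag{7}$$

*With $C(I)$ from (4) and $B_1$ from Lemma 3, put*
$$D'=D+6\varepsilon L,\qquad B=\lceil(k+1)C(I)e^{ID'}\rceil,\qquad R=(N+B_1)\varepsilon_1+2B_12^{-N/(2B)}.$$
*Then $\gamma\le B+R$. If no time is marked, $R\le1$, and $\gamma\ge\gamma_0(I)$, then also $D'+R\ge w(I,\gamma)$.*

*Proof.* Let $\rho$ be the minimum of $T$, $N$, and the first $n\ge1$ at which $\mathcal E_n$ fails. On $\{\rho>n\}$, put $\rho_n=\min(\sigma_n,\rho)$. Then (7) holds on $\{\rho>n\}$ with $\rho_n$ in place of $\sigma_n$. This includes the case where $n=0$ and $\mathcal E_0$ fails, since then $\rho=1\le D$.

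Let $V\le N$ be the largest essential supremum, over $n<N$, of $\mathbb E^{\mathbb Q_n}[\rho_n-n\mid\mathcal H_n]$ on $\{\rho>n\}$. On $\{\rho_n>n+L\}$ we have $\rho_{n+L}=\rho_n$. The two input laws are equivalent, so conditioning at time $n+L$ gives $V\le D+\varepsilon L+2\varepsilon V$. Hence $V\le D'$.

For almost every history with $\rho>n$, the time $\rho_n-n$ is thus a stopping rule for the later inputs with delay at most $D'$ against the decoy. By (4), $\mathbb E[\rho_n-n\mid\mathcal H_n]\le C(I)e^{ID'}$. The marked times divide $[n,\rho]$ into at most $k+1$ such stretches. Therefore

$$\mathbb E[(\rho-n)^+\mid\mathcal H_n]\le B\quad\text{for all }n.$$

Iterating Markov's inequality gives $\mathbb P(\rho=N)\le2\cdot2^{-N/(2B)}$.

We have $T\le\rho+N\mathbf 1_{\mathcal E_N^c}+(T-N)^+$ and $\{T>N\}\subseteq\{\rho=N\}\cup\mathcal E_N^c$. Lemma 3, averaged over the model, gives $\mathbb E(T-N)^+\le B_1\mathbb P(T>N)$. Consequently

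$$\gamma\le\mathbb ET\le\mathbb E\rho+R\le B+R.$$

If no time is marked, $\rho$ itself has delay at most $D'$ against the decoy. When it stops, postpone the alarm by one step with probability $R$. The new rule has ARL at least $\gamma$ and delay at most $D'+R$. Fact 1 completes the proof, with $Z_0$ treated as a seed. ∎

In the Gaussian class, a detector will see only inner products. The next lemma shows that, in high dimension, the inner products among samples are nearly independent of their components in one fixed direction.

**Lemma 5** (Inner Products). *Let $x_1,\dots,x_p\in\mathbb R^r$ be linearly independent, with Gram matrix $K$. Let $e$ be a unit vector, let $y=(\langle x_l,e\rangle)_l$, and assume $\epsilon^2:=y^\top K^{-1}y\le1/2$. Let $F_1,\dots,F_L$ be i.i.d. $N(\theta e,\mathrm{Id})$, where $p+L\le r/2$ and $r\ge6$. Then the joint law of*
$$\big(\langle F_i,x_l\rangle,\langle F_i,F_{i'}\rangle\big)_{i,i',l}\quad\text{and}\quad\big(\langle F_i,e\rangle\big)_i$$
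*is within total variation distance $(1+\theta^2)(\epsilon\sqrt L+2L/\sqrt r)$ of $\Xi_K\otimes N(\theta,1)^{\otimes L}$. The law $\Xi_K$ depends only on $(K,r,L)$.*

*Proof.* Let $S$ be the span of the $x_l$, with the orthonormal coordinates given by Gram–Schmidt. The projection $e_S$ of $e$ on $S$ has norm $\epsilon$. Write $e=e_S+\sqrt{1-\epsilon^2}\,f$ with $f\perp S$ a unit vector. Decompose $F_i=s_i+\chi_if+t_i$, where $s_i\in S$ and $t_i$ is orthogonal to $S$ and $f$.

The first array is a function of $(s_i)$ and $H+\chi\chi^\top$, where $H=(\langle t_i,t_{i'}\rangle)$, and this function depends only on $K$. The matrix $H$ is Wishart with $r-p-1$ degrees of freedom. It is independent of $(s_i,\chi_i)_i$, and hence of $(\langle F_i,e\rangle)_i$.

First replace $H+\chi\chi^\top$ by $H$. Given $\chi$, rotational invariance lets us assume that only the last diagonal entry is shifted, by $\|\chi\|^2$. That entry is a function of the other entries plus an independent chi-square variable with $q=r-p-L\ge r/2$ degrees of freedom. For $q\ge3$, this chi-square density is unimodal and at most $q^{-1/2}$. The replacement therefore costs at most

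$$\mathbb E\|\chi\|^2/\sqrt q\le2(1+\theta^2)L/\sqrt r.$$

Next replace the law of each pair $(s_i,\langle F_i,e\rangle)$ by $N(0,\mathrm{Id})\otimes N(\theta,1)$. The Kullback–Leibler divergence of the former from the latter is

$$-\tfrac12\log(1-\epsilon^2)+\tfrac12\theta^2\epsilon^2\le(1+\theta^2)\epsilon^2.$$

Pinsker's inequality for $L$ independent pairs gives the remaining term. The resulting law has the stated product form. ∎

We now pair each typical pre-change history with a second history that has the same transcript. A true change after the second history will look like a decoy change after the first.

**Lemma 6** (The Gaussian Decoy). *Let $m\ge2k+2$, let $t=\log d$, and let $d$ be sufficiently large. Let $T$ be $(D,\gamma)$-valid for $\mathcal G_d$ with at most $k$ probes, where $D\le2t/I_k$. Mark the times $n\ge1$ at which it probes. For every integer $N\in[t^2,2d/t^6]$, the hypotheses of Lemma 4 hold with*
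$$I=I_k,\qquad L=\lceil2D\rceil\lceil t\rceil,\qquad\varepsilon=Ct\sqrt{N/d},\qquad\varepsilon_1=2me^{-N}.$$

*Proof.*

**1) The random model.** Write $\mathbb R^d$ as the sum of $m$ blocks $\mathbb R^r$, indicated by superscripts. Let $e$ be the first basis vector of $\mathbb R^r$. Let $A_0$ act as $\alpha_j$ on block $j$, and let $b_0^j=\beta_je$. Take a Haar orthogonal matrix $U$ and an independent $G_0\sim N(0,\mathrm{Id})$, and set

$$A=UA_0U^\top,\qquad b=Ub_0,\qquad a=-UA_0^{1/2}G_0.$$

The observations can then be written as

$$X_i=UA_0^{-1/2}(G_i-G_0),\qquad AX_i=UA_0^{1/2}(G_i-G_0).$$

Here the blocks $G_i^j\sim N(\theta_je,\mathrm{Id})$, $i\ge1$, are independent of one another and of $(U,G_0)$. The vector $\theta\in\mathbb R^m$ is $0$ under $P_\infty$, $\eta$ under $P_1$, and $\zeta$ under $Q$, where

$$\eta_j=\beta_j/\sqrt{\alpha_j},\qquad\zeta_j=\sqrt{\alpha_j}\,\pi(\alpha_j)\beta_j.$$

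Since $\|\zeta\|^2=2I_k$, the mean $\zeta$ defines a decoy of rate $I_k$.

Let $u_i=(\langle G_i^j,e\rangle)_j\in\mathbb R^m$. Define linear forms on $\mathbb R^m$ by $\varphi_s(x)=\sum_j\alpha_j^{s+1/2}\beta_jx_j$, so that

$$\langle A_0^sb_0,A_0^{1/2}G_i\rangle=\varphi_s(u_i).$$

The relation $b-Av_k\perp\mathcal K_k$ says that $\varphi_s(\eta-\zeta)=0$ for $0\le s\le k$. Since $m\ge2k+2$, the forms $\varphi_{-1},\dots,\varphi_{2k}$ are linearly independent by the Vandermonde determinant. We can therefore choose $h\in\mathbb R^m$ annihilated by $\varphi_0,\dots,\varphi_{2k}$, with $\varphi_{-1}(h)=\varphi_{-1}(\eta-\zeta)$. Then

$$\varphi_s(h)=0\quad(0\le s\le2k),\qquad\varphi_s(\eta-h)=\varphi_s(\zeta)\quad(-1\le s\le k). \tag{8}$$

**2) The realization.** We sample $U$ only as it is needed. Keep an orthonormal family $(f_i)$ together with its images $(Uf_i)$. Given these, $U$ is a Haar isometry between the two orthogonal complements.

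To evaluate $Uv$, orthogonalize $v$ against the $f_i$. If a remainder is left, normalize it, add it to the family, and use a fresh seed to draw its image uniformly from the unit vectors orthogonal to the earlier images.

To answer the $l$th probe $x$, orthogonalize $x$ against the $Uf_i$. If a remainder is left, normalize it and assign it a uniform preimage. For this preimage, use the normalized projection of an independent $g_l\sim N(0,\mathrm{Id})$ on the complement of the $f_i$. Then evaluate $Ax=U(A_0U^\top x)$ as above.

This is a realization. The input $Z_0$ holds $G_0,g_1,\dots,g_k$ and the seeds for time $0$. The input $Z_n$ holds $G_n$ and the seeds for time $n$. Seeds include those of both the detector and the sampler.

Regard each block as a vector in $\mathbb R^d$, and consider the list

$$A_0^sb_0,\quad A_0^{s+1/2}G_0\quad(0\le s\le k);\qquad g_l^j,\quad G_i^j-G_0^j\quad(l\le k,\ 1\le i\le n,\ j\le m). \tag{9}$$

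The last two families consist of eigenvectors of $A_0$, and each probe raises the power $s$ by at most one. By induction, every $f_i$ constructed up to time $n$ is a linear combination of (9), with coefficients computed from inner products within (9) and the seeds. Thus the transcript, these coefficients, and the images $Uf_i$ are functions of the seeds and the Gram matrix of (9).

**3) The shifted history.** Let $K^j$ be the Gram matrix of the $p=k+n+1$ vectors $g_1^j,\dots,g_k^j,G_0^j,\dots,G_n^j$. Let $y^j\in\mathbb R^p$ list their inner products with $e$, and put $\omega=(K^j,y^j)_j$. Define $\omega'$ by adding $h_j$ to the last $n+1$ entries of $y^j$ and keeping every $K^j$ fixed. This replaces each $u_i$, $0\le i\le n$, by $u_i+h$.

The Gram matrix of (9) depends only on the matrices $K^j$, the numbers $\langle g_l^j,e\rangle$, the differences $u_i-u_0$, and the numbers $\varphi_s(u_0)$ for $0\le s\le2k$. By (8), all of these agree for $\omega$ and $\omega'$. With the same seeds, the two histories have the same transcript, coefficients, and images.

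Until the next probe, the only new vectors to be rotated are $A_0^{\pm1/2}(G_i-G_0)$ for $i>n$. Hence $\min(\sigma_n-n,L+1)$ is one and the same function, for both histories, of the new seeds and of

$$\text{the new entries of the matrices }K^j,\qquad\big(\varphi_s(u_i-u_0)\big)_{-1\le s\le k,\ n<i\le n+L}. \tag{10}$$

By rotational symmetry about $e$, the conditional law of (10) given $\mathcal H_n$ depends on the history only through $\omega$.

**4) The delay guarantee.** Let $\mathbb P^1_n$ be the measure under which the inputs after time $n$ have mean $\eta$. We claim that, almost surely on $\{T>n\}$,

$$\mathbb E^1_n[\sigma_n-n\mid\mathcal H_n]\le D,\qquad\mathbb P^1_n(\sigma_n-n>L\mid\mathcal H_n)\le2^{-t}. \tag{11}$$

To see this, complete the partial isometry at time $n$ to a matrix $U$ by a fresh Haar draw on the complement. The resulting model and past have the joint law of the random model and a genuine pre-change history. By (3), Lemma 3, and Fubini's theorem, the two bounds hold almost surely for $T-n$ when the detector continues on this model after a change. Given $\mathcal H_n$, this continuation has the same law as our realization up to the next probe. Since $\sigma_n\le T$, averaging over the completion proves (11).

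The vector $y^j$ is standard normal, and $K^j-y^jy^{j\top}$ is an independent Wishart matrix with $r-1\ge p$ degrees of freedom. So the law of $\omega$ is equivalent to Lebesgue measure on

$$\Omega=\{\omega:\ K^j\succ0,\ y^{j\top}(K^j)^{-1}y^j<1\text{ for all }j\},$$

and $\omega$ is independent of the seeds. The map $\omega\mapsto\omega'$ is a translation and preserves Lebesgue null sets. Therefore, almost surely on $\{T>n,\ \omega'\in\Omega\}$, the bounds (11) also hold at $\omega'$.

**5) Comparison.** Let $\mathcal E_n$ be the event that $K^j\succeq(r/4)\mathrm{Id}$ and $\|y^j\|^2\le8N$ for every $j$. These events decrease in $n$. For large $d$ and $n\le N$, we have $p\le2N\le r/16$.

The least singular value of an $r\times p$ standard Gaussian matrix is below $\sqrt r-\sqrt p-x$ with probability at most $e^{-x^2/2}$ [18, Theorem II.13]. Take $x=\sqrt r/4$, and use the Chernoff bound $\mathbb P(\chi^2_{2N}>8N)\le e^{-N}$. This gives $\mathbb P(\mathcal E_N^c)\le2me^{-N}$.

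On $\mathcal E_n$, both $\omega$ and $\omega'$ satisfy $y^{j\top}(K^j)^{-1}y^j\le CN/d\le1/2$. In particular, $\omega'\in\Omega$. Apply Lemma 5 in each block, once at $\omega$ with future mean $\zeta$ and once at $\omega'$ with future mean $\eta$. Since $L\le Ct^2$ and $N\ge t^2$, the total error is at most

$$C\big(\sqrt{LN/d}+L/\sqrt d\big)\le Ct\sqrt{N/d}=\varepsilon.$$

In the two approximating laws, the new Gram entries have the same distribution and are independent of the new $u_i$. The differences $u_i-u_0$ are i.i.d. $N(\zeta-u_0,\mathrm{Id})$ in the first law and i.i.d. $N(\eta-h-u_0,\mathrm{Id})$ in the second, where $u_0$ in these means is the unshifted value. By (8), their images under $(\varphi_{-1},\dots,\varphi_k)$ have the same law.

The two conditional laws of (10) are thus within total variation distance $\varepsilon$. For large $d$ we have $2^{-t}\le\varepsilon\le1/4$. Hence (11) at $\omega'$ implies (7) at $\omega$. ∎

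**Theorem 7.** *Let $m\ge2k+2$. For all $d=mr$ and $\gamma\ge2$,*
$$\max\left\{\frac{\log\gamma}{I_{\rm KL}},\frac{\log\min(\gamma,\,d/\log^8d)}{I_k}\right\}-C\ \le\ W_k(d,\gamma)\ \le\ \max\left\{\frac{\log\gamma}{I_{\rm KL}},\frac{\log\min(\gamma,d)}{I_k}\right\}+C.$$
*If $m\le2k+1$, then $|W_k(d,\gamma)-\log\gamma/I_{\rm KL}|\le C$.*

*Proof.* Proposition 2 gives the upper bounds. Applying (4) to any one model gives $W_k\ge\log\gamma/I_{\rm KL}-C$. For the remaining bound, we may assume that $d$ is large, by increasing $C$.

Take a $(D,\gamma)$-valid detector. If $I_kD>\log(d/t^8)$, there is nothing to prove. Otherwise, apply Lemmas 4 and 6 with $N=\lceil d/t^6\rceil$. Then

$$D'\le D+Ct^3\sqrt{N/d}\le D+C,\qquad B\le Ce^{I_kD}\le Cd/t^8,\qquad B_1\le d^C.$$

Thus $N/B\ge ct^2$ and $R\le d^Ce^{-ct^2}\le1$. It follows that $\gamma\le B+1\le Ce^{I_kD}$. ∎

Theorem 7 implies (2). If $d=\gamma^{x+o(1)}$, $m\ge2$, and no probes are allowed, there are three regimes. For $x\le I_0/I_{\rm KL}$, the first-order delay of CUSUM is attainable. For $I_0/I_{\rm KL}<x<1$, the optimal delay is asymptotic to $\log d/I_0$. For $x\ge1$, SCUSUM is first-order optimal. The next theorem sharpens the last statement.

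**Theorem 8.** *Let $m\ge2k+2$ and $\gamma_0(I_k)\le\gamma\le d/\log^8d$. Every $(D,\gamma)$-valid detector for $\mathcal G_d$ with at most $k$ probes, all at time $0$, satisfies*
$$D\ge w(I_k,\gamma)-C\sqrt{\gamma/d}\,\log^4d.$$
*In particular, for $k=0$ and $m\ge2$, SCUSUM with ARL exactly $\gamma$ satisfies*
$$0\le\mathcal L_{\rm WADD}(T_{\rm SCUSUM})-W_0(d,\gamma)\le C\sqrt{\gamma/d}\,\log^4d.$$

*Proof.* We may assume that $d$ is large and that $D\le w(I_k,\gamma)$. By Fact 2, $D\le2t/I_k$. Apply Lemmas 4 and 6 with $N=\lceil\gamma t^2\rceil$. No time is marked, and

$$D'\le D+Ct^4\sqrt{\gamma/d}\le D+C.$$

Hence $B\le C\gamma$, $N/B\ge ct^2$, and $R\le d^Ce^{-ct^2}\le1/d$. The inequality $D'+R\ge w(I_k,\gamma)$ gives the first claim. By Lemma 1, SCUSUM has delay $w(I_0,\gamma)$, which gives the second. ∎

Finally, we evaluate the loss for the worst spectrum. The calculation is the classical sharp convergence bound for conjugate gradients [19]. Theorem 7 turns it into a statement about all detectors.

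**Proposition 9** (Worst Spectrum). *Fix $\kappa>1$ and $k\ge0$. Over all $m$, all $\alpha_j\in[1,\kappa]$, and all $\beta_j>0$,*
$$\sup\ \lim_{\gamma\to\infty,\ d\ge\gamma}\frac{W_k(d,\gamma)}{\log\gamma/I_{\rm KL}}=\coth^2\!\left((k+1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right).$$
*For $k=0$, this equals $(\kappa+1)^2/(4\kappa)$.*

*Proof.* By Theorem 7, the limit is $I_{\rm KL}/I_k$ if $m\ge2k+2$, and $1$ otherwise. The vector $v_k$ minimizes $(A^{-1}b-v)^\top A(A^{-1}b-v)$ over $\mathcal K_k$. Therefore

$$2(I_{\rm KL}-I_k)=\min_{\deg q\le k+1,\ q(0)=1}\ \sum_j\frac{\beta_j^2}{\alpha_j}q(\alpha_j)^2. \tag{12}$$

Let $q^*$ be the Chebyshev polynomial of degree $k+1$ for $[1,\kappa]$, scaled so that $q^*(0)=1$. Its maximum modulus on this interval is $1/\cosh x$, where $x$ is the argument of $\coth$ above. Substituting $q^*$ in (12) gives $I_k/I_{\rm KL}\ge\tanh^2x$.

For equality, take the $\alpha_j$ to be the $k+2$ points at which $q^*$ attains its maximum modulus with alternating signs. Put $c_j=\prod_{i\ne j}(\alpha_j-\alpha_i)^{-1}$ and $\beta_j^2=|c_j|$. The $c_j$ alternate in sign, and $\sum_jc_jf(\alpha_j)=0$ for every polynomial $f$ of degree at most $k$. Hence $\sum_j\beta_j^2q^*(\alpha_j)f(\alpha_j)=0$ for these $f$, which is the condition for $q^*$ to minimize (12). Adding $k$ eigenvalues with weights tending to zero gives $m=2k+2$ and the same ratio in the limit. ∎

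**Remark 1.** In this regime, keeping the worst-case loss bounded as $\kappa$ grows requires order $\sqrt\kappa$ probes, and that many suffice. The far more numerous evaluations at the data cannot replace them.

## V. Models on Which Probing Does Not Help

For Gaussian models, enough probes remove the loss. The next theorem shows that this fails for general unnormalized models, even when the dimension is only logarithmic in $\gamma$.

**Theorem 10.** *Fix $0<I<I'<\infty$, and put $q=e^{d/160}$. For all sufficiently large $d$, there is a finite class $\mathcal M_d$ of models on $\mathbb R^{d+1}$ with the following properties.*

1. *Every member has $\mathbb D_{\rm KL}(P_1\|P_\infty)\ge I'$.*
2. *SCUSUM is $(w(I,\gamma),\gamma)$-valid for every $\gamma\ge\gamma_0(I)$.*
3. *If $\gamma_0(I)\le\gamma\le q$, every $(D,\gamma)$-valid detector that makes at most $q$ probes at each time satisfies $D\ge w(I,\gamma)-1/q$. This remains true if records contain derivatives of all orders.*

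*Proof.* Constants in this proof depend only on $I$ and $I'$.

**1) Construction.** Let $\theta=\sqrt{2I}$. For $(x,y)\in\mathbb R\times\mathbb R^d$, set

$$\log\tilde p_\infty=-\tfrac12(x-\mu(y))^2-\tfrac12\|y\|^2+f(y),\qquad\log\tilde p_1=\log\tilde p_\infty+\theta x.$$

For any smooth, compactly supported $f$ and $\mu$, the difference of the Hyvärinen scores is $\theta\xi-I$, where $\xi=x-\mu(y)$. Under both laws, $\xi$ is independent of $y$. It is $N(0,1)$ under $P_\infty$ and $N(\theta,1)$ under $P_1$. This proves property 2, with $\lambda^\star=1$. The change also tilts the law of $y$ by $e^{\theta\mu(y)}$.

Let $J=\lfloor q^{10}\rfloor$. By the Gilbert–Varshamov bound, there are $J^2\le e^{d/8}$ points $y_j\in\{\pm5\}^d$ at pairwise Hamming distance at least $d/4$. Their Euclidean distances are at least $5\sqrt d$. Call the closed balls about $y_j$ of radii $2\sqrt d$ and $\sqrt d$ its *cell* and its *core*.

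Label each cell $0$, $1$, or empty. Fix integers $s_1,s_2\ge2$ and a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$f(y)=17d\sum_{j\text{ nonempty}}\psi\!\left(\frac{2\|y-y_j\|}{\sqrt d}\right),\qquad\mu(y)=\frac{\log s_2}{\theta}\sum_{j\text{ labeled }1}\psi\!\left(\frac{\|y-y_j\|}{\sqrt d}\right).$$

The class $\mathcal M_d$ consists of all labelings with $J$ cells labeled $1$ and with either $s_1J$ cells labeled $0$ (type A) or $s_1s_2J$ cells labeled $0$ (type B).

Weight the standard Gaussian measure of $y$ by $e^f$. All nonempty cores have the same mass, by rotational symmetry. This mass is at least $1$, because the ball of radius $\sqrt d/2$ about $y_j$ contains a unit cube on which $f=17d$ and the Gaussian density exceeds $e^{-17d}$. The total mass outside the nonempty cores is at most $1$. The tilt lies in $[1,s_2]$ everywhere. It equals $s_2$ on cores labeled $1$ and equals $1$ on cores labeled $0$.

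Apart from an event of probability $O(1/J)$, an observation thus falls in a nonempty core. The odds of label $1$ against label $0$ are as follows.

| | Before the change | After the change |
|---|---|---|
| Type A | $1/s_1$ | $s_2/s_1$ |
| Type B | $1/(s_1s_2)$ | $1/s_1$ |

As $s_2\to\infty$, the Kullback–Leibler divergence of the post-change label from the pre-change label tends to $\log(1+s_1)$ for type A and to infinity for type B. Choosing $s_1$ and then $s_2$ large proves property 1 by data processing. Every member also has divergence at most $\bar I=I+\log s_2$.

**2) The realization.** We may assume $D\le w(I,\gamma)\le Cd$. Strengthen the detector by revealing the label of the cell, if any, that contains each observation or probe. This determines the model in a neighborhood of the point.

Draw a uniform labeling of type A. Let $Z_n$ consist of $\xi_n$ and seeds. Use the seeds to run the detector and to generate the $y$-components and the revealed labels from their conditional laws given the transcript. Changing the law of $\xi_n$ to $N(\theta,1)$ gives a decoy of rate $I$. It leaves the law of $y$ under each model unchanged.

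Take $N=\lceil q^2\rceil$ and $L=\lceil2D\rceil d$. Up to time $N+L$, there are at most $S=(N+L+1)(q+1)\le Cq^3$ observations and probes. Fix a history at a time $n<N$ with $T>n$, and compare two continuations:

- (a) the decoy continuation under type A;
- (b) a true change at time $n+1$, under a labeling drawn uniformly from those of type B that agree with the revealed labels.

Such labelings exist because $S<J$ and there are more than $S$ empty cells. Each produces the same past transcript. The class is finite and its densities are positive. Thus, for almost every history, (3) and Lemma 3 apply to all these labelings at once. In (b), the variable $T-n$ therefore has mean at most $D$ and exceeds $L$ with probability at most $2^{-d}$.

**3) Comparison.** The normalizing constants depend only on the type, and the unnormalized density at an observation depends on the labeling only through its revealed label. In both continuations, the conditional law of the labeling therefore remains uniform over the consistent labelings of the relevant type.

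Compare both continuations with the following process. Each observation has an independent $\xi\sim N(\theta,1)$ and falls in a uniformly chosen unrevealed cell. Its label has odds $1/s_1$, and $y$ follows the normalized law on a nonempty core. Each probe of an unrevealed cell finds it empty.

In (a) and (b), an observation misses the unrevealed nonempty cores with probability $O(S/J)$. Otherwise its cell is uniform among the unrevealed cells, and its label probabilities are within $O(S/J)$ of those given by odds $1/s_1$. Its law within the core is the stated one, since the tilt is constant there. A probe of an unrevealed cell finds it nonempty with probability $O(1/J)$.

Coupling step by step shows that (a) and (b), over the next $L$ times, are within total variation distance $CS^2/J\le Cq^{-4}$. Hence (7) holds with $\varepsilon=Cq^{-4}$, no marked times, and $\varepsilon_1=0$. In Lemma 4 we then have

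$$D'\le D+Cd^2q^{-4},\qquad B\le Cq,\qquad B_1\le e^{Cd},\qquad R\le2e^{Cd-cq}.$$

For large $d$, it follows that $w(I,\gamma)\le D'+R\le D+1/q$. ∎

**Remark 2.** Theorem 10 applies to any implementation of the methods of [5] or [6] that learns about the model only through evaluations within the stated budget. On $\mathcal M_d$, an improvement over SCUSUM under (3) requires a further resource, such as the estimator oracle assumed in [5].

## VI. Concluding Remarks

We showed that the delay obtained in [3] can be minimax optimal even when it is far from the Kullback–Leibler limit. For Gaussian mean shifts, we determined to first order how the optimal delay depends on the dimension and the number of probes. For a class of multimodal models, exponentially many probes give essentially no gain.

The lower bounds use the essential supremum in Lorden's criterion, taken over past observations and past seeds. They make no claim about Pollak's criterion [20], or about detectors that are given a separate pre-change sample and judged on average over it. In those settings, typical data can be used to estimate the missing constant. The powers of $\log d$ have not been optimized, and the exact second-order term in the intermediate regime of Theorem 7 remains open.
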